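# Gradient Compression Has a Critical Level: An Exact Sharpness Law and a Remedy by Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Jin, Zhang and Dai observed that compressing model updates leads federated learning (FL) to sharper minima. We ask how much sharper they become, and whether the effect stays bounded. For small learning rates and label-type noise, we solve the problem for dithered and randomly rotated compressors. The long-run law on the manifold of minimizers is an exact power law in the Hessian trace. Its exponent is set by one temperature, which combines compression, heterogeneity, participation and local steps. Sharpness increases stochastically with the temperature, and homogeneous networks have no equilibrium above a critical value. For sparse regression we find this value exactly. Below it, the minima are sharper by an explicit factor, but the test error vanishes with the problem size. At and above it, sharpness and test error both diverge while the training loss stays minimal. We also give a first-order law for general unbiased compressors, and prove that error feedback removes the effect.

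## I. Introduction

Federated averaging (FedAvg) [2] is commonly combined with stochastic quantization [3] or Top-$k$ sparsification [4]. Convergence theory treats the error of an unbiased compressor as extra variance, which a smaller learning rate or a larger cohort can absorb. An overparameterized model, however, has a manifold of minimizers, and a convergence bound does not say which of them is selected.

Gu et al. [1] found experimentally that the selected minimizer becomes sharper with stronger compression and with greater heterogeneity. They proposed a remedy based on sharpness aware minimization (SAM) [5]. Their theorems concern its convergence and leave the sharpening unexplained. We study the following question.

*How does long-run sharpness depend on the compression level, and is there a level at which training loses control of it?*

Let $q$ be the relative variance of the compressor, and let $\sigma_l^2$ and $\sigma_g^2$ measure gradient noise and heterogeneity. With one local step and full participation, the answer is governed by
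$$\Theta=q\,(1+\sigma_g^2/\sigma_l^2).$$
Neither the learning rate nor the number of clients appears. The contributions are the following.

- We derive the stationary law of compressed FedAvg in closed form. It is monotone in both compression and heterogeneity. For networks homogeneous of degree $L$, it ceases to exist no later than $\Theta\approx L-1$ (Theorems 1 and 2).
- For general unbiased compressors, we compute the excess sharpness to first order. We also show that error feedback restores the uncompressed dynamics (Theorems 3 and 4).
- For sparse regression with $n$ samples and $p$ features, we prove a phase transition in generalization at exactly $\Theta_c=p/(p-n-1)$. Below it, sharpness is asymptotically multiplied by $1/(1-\Theta/\Theta_c)$ (Theorem 5).

## II. Related Work

**Motion along minimizers.** Blanc et al. [6] showed that label noise decreases the Hessian trace. Li, Wang and Arora [7], building on Katzenberger [8], derived the limiting diffusion of SGD on a manifold of minimizers. They computed it for label noise and for constant isotropic noise, and proved sparse recovery under label noise. This is the closest earlier work, and Lemma 1 follows its method. Related expansions are known for Local SGD [9] and for client drift [10]. The new content here is the equilibrium created by compression, its breakdown, and the exact amount of compression that sparse recovery tolerates.

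**Stationary laws.** The determinant weight in our law comes from Laplace's method [11]. Power laws in the *loss* arise when the noise scales with the loss [12]. Ziyin et al. [13] find phase transitions in the stationary law of uncompressed SGD on diagonal networks. Sander et al. [14] study added Gaussian noise in such networks and note that constant noise causes divergence. Compression noise scales with the *sharpness*, and this scaling produces our threshold.

**Compression beyond convergence.** Compagnoni et al. [15] use diffusions to study the loss attained by compressed SGD. Yan et al. [16] compute a one-round curvature penalty for masked updates. Shin and Park [17] study generalization under parameter rounding for convex losses. To our knowledge, no earlier work determines the long-run sharpness under compression.

## III. Preliminaries

### A. Federated Learning with Compression

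Client $i\in[N]$ has loss $F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}F(w,\xi)$ on $\mathbb R^d$, and $F=\frac1N\sum_iF_i$. In round $t$, a uniformly random set $\mathcal S^t$ of $S$ clients starts from $w_{i,0}=w^t$. Each takes $K$ steps with fresh samples:
$$
\begin{aligned}
\tilde w_{i,k}&=w_{i,k}+r\eta\,\big[\beta\nabla F(w_{i,k},\xi_{i,k})+(1-\beta)\nabla F(w_{i,k},\zeta_{i,k})\big],\\
w_{i,k+1}&=w_{i,k}-\eta\nabla F(\tilde w_{i,k},\xi_{i,k}).
\end{aligned}
$$
The updates $\Delta_i=w_{i,K}-w^t$ are compressed independently, and
$$w^{t+1}=w^t+\frac{\eta_g}{S}\sum_{i\in\mathcal S^t}Q(\Delta_i).$$

The main case is $r=0$, which is compressed FedAvg. For $r>0$, the sample $\zeta_{i,k}$ is drawn independently from a fixed synthetic dataset. This gives the FedSynSAM method of [1] with an *unnormalized* ascent step, as in [18].

### B. Minimizers and Sharpness

Let $\Gamma$ be a manifold of minimizers of $F$. On $\Gamma$, write
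$$H=\nabla^2F,\qquad h=\operatorname{tr}H,\qquad d\mu=({\det}^+H)^{-1/2}\,d\mathrm{vol},$$
where $\det^+$ is the product of the nonzero eigenvalues. We call $h$ the sharpness. If $H$ has rank $n$, then $h/n\le\lambda_{\max}(H)\le h$. Divergence of $h$ is therefore equivalent to divergence of the top eigenvalue measured in [1].

Gradients of functions on $\Gamma$ are intrinsic. We write $P$ for the projection onto the tangent space, and $\operatorname{div}_\mu$ for divergence with respect to $\mu$.

## IV. Compression as a Temperature

### A. The Mechanism

Label noise is normal to $\Gamma$, and its second-order effect is a drift that decreases $h$. Compression error also has tangential components, which cause a random walk along $\Gamma$. The variance of this walk is proportional to the squared norm of the uploads, which is itself proportional to $h$. Sharper minima therefore generate more compression noise. The drift and the variance are both of order $\eta^2/S$ per round, so reducing $\eta^2/S$ slows both without changing their balance.

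### B. Isotropic Compressors

Call an unbiased compressor *isotropic* if, for constants $q>0$ and $q'$,
$$\operatorname{Cov}Q(x)=\frac qd\|x\|^2I+q'xx^\top. \tag{1}$$
Two standard constructions have this property.

**Dithering.** Quantization with step $\|x\|/a$ and a subtractive uniform dither has independent uniform errors. Hence $q=d/(12a^2)$ and $q'=0$.

**Random rotation** [19], [20]. Let $Q_0$ be stochastic quantization, Top-$k$, or $x\mapsto\|x\|\operatorname{sign}(x)$. Let $O$ be a fresh Haar orthogonal matrix. Set $Q(x)=O^\top Q_0(Ox)/c$, where $c=\mathbb E\langle Q_0(z),z\rangle$ for $z$ uniform on the sphere. The law of $Q(x)$ is invariant under the orthogonal maps fixing $x$, which gives unbiasedness and (1).

As $d\to\infty$, the law of large numbers gives $q'\to0$ for the sign and Top-$k$ compressors. For signs, $q\to\pi/2-1$. For Top-$k$ with retained fraction $k=\Pr(|Z|>t)$, where $Z$ is standard normal, $q\to1/\mathbb E[Z^2;|Z|>t]-1$.

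## V. Long-Run Analysis

All proofs are in the Appendix. We use three assumptions.

**Assumption 1** (Manifold of minimizers). The sample losses, including the synthetic ones, are $C^\infty$, with derivatives locally bounded uniformly over samples. The set $\Gamma$ is a connected embedded submanifold of local minimizers of $F$, of dimension $d-n$ with $1\le n<d$. On $\Gamma$, $\operatorname{rank}H=n$.

**Assumption 2** (Label-type noise). There are constants $\sigma_l>0$ and $\sigma_g\ge0$ such that, on $\Gamma$,
$$\frac1N\sum_i\operatorname{Cov}_{\xi\sim\mathcal D_i}\nabla F(w,\xi)=\sigma_l^2H,\qquad \frac1N\sum_i\nabla F_i\nabla F_i^\top=\sigma_g^2H.$$

**Assumption 3** (Compressor). $Q$ is unbiased and $\|Q(x)\|\le C\|x\|$. The map $x\mapsto\operatorname{Cov}Q(x)$ is continuous, and $\operatorname{Cov}Q(cx)=c^2\operatorname{Cov}Q(x)$ for real $c$.

Assumption 2 is the federated form of the label-noise condition in [6], [7]. For example, let $f:\mathbb R^d\to\mathbb R^n$ collect the outputs of a smooth network, and give client $i$ the sample loss
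$$\tfrac1{2n}\|f(w)-y-b_i-\varepsilon\|^2. \tag{2}$$
The fresh noise $\varepsilon$ is bounded and centered, with covariance $n\sigma_l^2I$. The client label offsets $b_i$ have empirical mean zero and empirical covariance $n\sigma_g^2I$, which requires $N>n$ when $\sigma_g>0$. Assumption 2 then holds on $\{f=y\}$, because $H=J^\top J/n$ for the Jacobian $J$ of $f$. It also holds with $\sigma_g=0$ when examples with i.i.d. label noise are split evenly among the clients.

Define
$$
\begin{aligned}
\sigma^2&=\sigma_l^2+K\sigma_g^2,\\
A&=\sigma_l^2+\frac{N-S}{N-1}K\sigma_g^2+\frac S{\eta_g}\Big[2r\beta(\sigma_l^2+\sigma_g^2)-(K-1)\sigma_g^2\Big],
\end{aligned}
$$
where the fraction is zero if $N=1$. For an isotropic compressor, set
$$\gamma=\frac{d\,(A+q'\sigma^2)}{2q\sigma^2},\qquad \Theta=\frac d{2\gamma}=\frac{q\sigma^2}{A+q'\sigma^2}. \tag{3}$$
We use the *temperature* $\Theta$ only when $\gamma>0$. The formula in Section I is the case $K=1$, $S=N$, $r=q'=0$.

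Let $\Phi(w)$ be the limit of gradient flow on $F$ started at $w$. It is defined and $C^2$ near $\Gamma$ [7], [21]. Also put
$$G_i=\sum_{k<K}\nabla F(w,\xi_{i,k}),\qquad C_Q(w)=\frac1N\sum_i\mathbb E\big[\operatorname{Cov}(Q(G_i)\mid G_i)\big],\qquad \delta=\frac{\eta^2\eta_g^2K}{4S}.$$

**Lemma 1** (Slow dynamics). *Let Assumptions 1–3 hold, and let $w^0$ lie in a relatively compact open set $\mathcal O\subset\Gamma$. As $\eta\to0$, the processes $\tau\mapsto w^{\lfloor\tau/\delta\rfloor}$, stopped when $\Phi(w^t)$ leaves $\mathcal O$, are tight. Each limit is a continuous process on $\Gamma$. Until it leaves $\mathcal O$, it solves the martingale problem for*
$$\mathcal L\varphi=-A\langle\nabla h,\nabla\varphi\rangle+\tfrac2K\operatorname{tr}\big(C_Q\nabla^2(\varphi\circ\Phi)\big). \tag{4}$$
*If $Q$ is isotropic, then*
$$\mathcal L\varphi=\frac{2q\sigma^2}{d}\,h^{1+\gamma}\operatorname{div}_\mu\big(h^{-\gamma}\nabla\varphi\big). \tag{5}$$

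The smooth elliptic operator (5) defines a unique diffusion $W_\tau$. We say that it *explodes* if it leaves all compact subsets of $\Gamma$ in finite time, after which it belongs to no subset of $\Gamma$. If it does not explode, $w^{\lfloor\tau/\delta\rfloor}$ converges in law to $W_\tau$. All long-run statements take $\eta\to0$ first and then $\tau\to\infty$.

**Theorem 1** (Sharpness law). *Let Assumptions 1–3 hold with $Q$ isotropic. Then $W$ is reversible with respect to*
$$d\pi=(\operatorname{tr}H)^{-1-\gamma}\,({\det}^+H)^{-1/2}\,d\mathrm{vol}. \tag{6}$$
*From every starting point, the following hold.*

1. *If $\pi(\Gamma)<\infty$ and $W$ does not explode, the law of $W_\tau$ converges in total variation to $\bar\pi=\pi/\pi(\Gamma)$. Non-explosion is automatic here if $\Gamma$ is closed and $h\le C(1+\|w\|^2)$.*
2. *If $\pi(\Gamma)=\infty$, then $\Pr(W_\tau\in E)\to0$ whenever $\pi(E)<\infty$. In particular, there is no stationary distribution.*

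**Theorem 2** (Monotonicity and breakdown). *Consider the setting of Theorem 1.*

1. *Let $\Theta<\Theta'$ both give finite measures. Then $h$ is stochastically larger under $\bar\pi_{\Theta'}$ than under $\bar\pi_\Theta$, strictly unless $h$ is constant. If also $\inf h>0$, then $h\to\inf h$ in $\bar\pi_\Theta$-probability as $\Theta\to0$.*
2. *In example (2), let $f$ be positively homogeneous of degree $L\ge2$, with $d>nL+2(L-1)$. Let $\Gamma=\{f=y,\ \operatorname{rank}J=n\}$. Suppose $f$ has a zero at which $J$ has rank $n$. Then $\pi(\Gamma)=\infty$ whenever*
$$\Theta\ge\frac{(L-1)\,d}{d-nL-2(L-1)}. \tag{7}$$

**Remark 1.** With the other parameters fixed, $\Theta$ increases with $q$. It is nondecreasing in $\sigma_g$, since $A/\sigma^2$ is nonincreasing in $\sigma_g$. In example (2), changing $\sigma_g$ leaves $\Gamma$ and $H$ unchanged. Part 1 thus proves both trends reported in [1], for the Hessian trace. Theorem 5 shows that (7) is attained for $L=2$.

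Without isotropy, a first-order law remains. It says that only the tangential part of the compression error matters.

**Theorem 3** (General unbiased compressors). *Let Assumptions 1 and 2 hold with $A>0$, and let $w^*$ be a nondegenerate local minimizer of $h$ on $\Gamma$. Let $Q_\epsilon$ satisfy Assumption 3, with $C_{Q_\epsilon}(w)/\epsilon\to C_*$ as $(\epsilon,w)\to(0,w^*)$. Let $W^\epsilon$ be any limit in Lemma 1 started at $w^*$, with $\mathcal O$ fixed. As $\epsilon\to0$ and then $\tau\to\infty$, the quantity $(h(W^\epsilon_\tau)-h(w^*))/\epsilon$ converges in law to a nonnegative variable with mean*
$$\frac{\operatorname{tr}(PC_*)}{KA}.$$

**Remark 2.** Plain stochastic quantization with $a$ levels has diagonal covariance with entries $a^{-2}\|x\|^2\omega(a|x_j|/\|x\|)$. Here $\omega$ is the $1$-periodic extension of $s(1-s)$, which has mean $1/6$. Suppose the $\|G_i\|^2$-weighted laws of the coordinates of $G_i/\|G_i\|$ have densities that are $L^1$-continuous in $w$ at $w^*$. The Riemann–Lebesgue lemma then gives $C_*=K\sigma^2h(w^*)I/6$ with $\epsilon=a^{-2}$. The first-order relative increase in sharpness is
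$$\frac{d-n}{6a^2}\cdot\frac{\sigma^2}{A}.$$
Each additional bit divides it by four.

With *error feedback* [4], client $i$ keeps a memory $e_i$, initially zero. It uploads $\mathcal C(\Delta_i+e_i)$ and stores the remainder as the new $e_i$.

**Theorem 4** (Remedy). *Let Assumptions 1 and 2 hold with $S=N$. Suppose $\|\mathcal C(x)-x\|\le c\|x\|$ for some $c<1$, as holds for plain and rotated Top-$k$. With error feedback, the conclusion of Lemma 1 holds with $\mathcal L=-A\langle\nabla h,\nabla\cdot\rangle$, the generator of uncompressed training.*

**Remark 3.** By (3), unnormalized SAM also lowers the temperature, though no finite $r$ brings it to zero. Only the product $r\beta$ enters. The synthetic dataset does not appear, whatever its quality, so all of the benefit comes from the client's own gradient. This is consistent with the experiments of [22] on centralized SAM.

## VI. Case Study: Sparse Regression

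### A. Setup

We use the diagonal linear network, for which label noise is known to give sparse recovery [7]. Let $w=(u,v)\in\mathbb R^{2p}$ and $\theta=u\odot v$. In (2), take $f(w)=X\theta$ and $y=X\theta^*$. The matrix $X\in\{\pm1\}^{n\times p}$ is uniformly random, and $\theta^*\ne0$ has a fixed finite list of nonzero entries.

Let $\Gamma=\{X\theta=y,\ \operatorname{rank}J=n\}$. On this set $h=\|w\|^2$. The excess squared test error on a fresh input is $\mathcal R(w)=\|\theta-\theta^*\|^2$. The compressor is isotropic and satisfies Assumption 3.

### B. Main Result

**Theorem 5** (Phase transition). *Let $n,p\to\infty$ with $\log p=o(n)$ and $p\ge C_0n$, for a large absolute constant $C_0$. Put*
$$\Theta_c=\frac p{p-n-1},\qquad h_*=2\|\theta^*\|_1.$$
*With probability tending to one over $X$, Assumption 1 holds, $\inf_\Gamma h=h_*$, and $W$ never explodes. Moreover, from every starting point:*

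1. *If $\Theta\ge\Theta_c$, then $h(W_\tau)\to\infty$ and $\mathcal R(W_\tau)\to\infty$ in probability as $\tau\to\infty$.*
2. *If $\Theta<\Theta_c$, the law of $W_\tau$ converges in total variation to $\bar\pi$. If $\Theta/\Theta_c$ stays in a compact subset of $(0,1)$, then with $\bar\pi$-probability $1-o(1)$,*
$$h=\frac{(1+o(1))\,h_*}{1-\Theta/\Theta_c},\qquad \mathcal R=O\Big(\frac1p+\frac1{n^2}\Big).$$

**Remark 4.** The training loss is minimal in both phases. In the lower phase, compression can multiply sharpness by an arbitrarily large constant while the test error still vanishes. An increase in sharpness therefore does not show that generalization has failed. Its divergence marks the failure exactly.

### C. Consequences for Common Compressors

Take $K=1$, $S=N$, $r=0$ and $n=o(p)$, so that $\Theta_c\to1$. The table evaluates Theorem 5 with the limits from Section IV-B. Its entries are computed from the formulas, not simulated.

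| Rotated compressor | $q$ | $h/h_*$ when $\sigma_g=0$ | Test error diverges if |
|---|---|---|---|
| Top-$k$, $k=0.25$ | 0.38 | 1.62 | $\sigma_g^2/\sigma_l^2>1.62$ |
| Sign (one bit) | 0.57 | 2.33 | $\sigma_g^2/\sigma_l^2>0.76$ |
| Top-$k$, $k=0.1$ | 1.28 | $\infty$ | always |

Without heterogeneity, the critical retained fraction for rotated Top-$k$ is about $12.4\%$.

## VII. Conclusion

Compression acts as a temperature on the manifold of minimizers, and this temperature has a critical value. In sparse regression, the critical value separates vanishing test error from divergent test error. Error feedback returns the temperature to zero without extra communication.

The results concern the small-learning-rate limit under Assumption 2. The closed-form law requires isotropy. We have not determined a threshold for unrotated stochastic quantization, for unrotated Top-$k$ without memory, or for normalized SAM.

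## Appendix: Proofs

### A. Technical Preliminaries

We use four standard facts.

**(F1)** [24, Ch. 7] Consider a connected Riemannian manifold with a smooth positive measure $\pi$. The diffusion generated by $\operatorname{div}_\pi\nabla$, killed at explosion, has a smooth symmetric density $p_\tau$ with respect to $\pi$, and $p_\tau(w,\cdot)\in L^2(\pi)$. Its Dirichlet form is the closure of $\int|\nabla\varphi|^2d\pi$ on $C_c^\infty$.

**(F2)** [25, §1.6] Suppose there are compactly supported Lipschitz functions $0\le\chi_j\le1$ that tend to $1$ almost everywhere and whose energies tend to $0$. Then this diffusion is recurrent, and hence does not explode.

**(F3)** (Harris's inequality) Let $\phi_1,\phi_2\ge0$ be functions of independent real variables. If $\phi_1$ is coordinatewise nonincreasing and $\phi_2$ is coordinatewise nondecreasing, then $\mathbb E\phi_1\phi_2\le\mathbb E\phi_1\,\mathbb E\phi_2$.

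**(F4)** The product of two independent standard normals has density $\kappa(x)$ proportional to the Bessel function $K_0(|x|)$. It satisfies
$$\frac{c_1e^{-|x|}}{1+|x|}\le\kappa(x)\le\frac{Ce^{-|x|}}{\sqrt{|x|}},\qquad \kappa(x)\le C_\epsilon|x|^{-\epsilon}\quad\text{for each }\epsilon>0.$$

The next identities follow from the general formula in [7]. We derive them to fix the constants, since Corollary 5.1 in the arXiv version of [7] prints twice our coefficient of $\log\det^+H$.

**Lemma 2.** *Let $\varphi\in C^\infty(\Gamma)$ and $\psi=\varphi\circ\Phi$. On $\Gamma$, we have $\nabla\psi=\nabla\varphi$, $H\nabla\psi=0$, and*
$$\operatorname{tr}(H\nabla^2\psi)=-\tfrac12\langle\nabla h,\nabla\varphi\rangle,\qquad \operatorname{tr}\nabla^2\psi=\operatorname{div}_\mu\nabla\varphi.$$

*Proof.* The function $\psi$ is constant along gradient flow, so $\langle\nabla F,\nabla\psi\rangle\equiv0$. Expand this identity to second order at a point of $\Gamma$. The linear term gives $H\nabla\psi=0$, so $\nabla\psi$ is tangent and equals $\nabla\varphi$. The quadratic term gives
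$$H\nabla^2\psi+\nabla^2\psi\,H+\partial_{\nabla\varphi}H=0.$$
Its trace is the first identity. Multiplying by the pseudoinverse $H^+$ before taking the trace gives
$$\operatorname{tr}\big((I-P)\nabla^2\psi\big)=-\tfrac12\langle\nabla\log{\det}^+H,\nabla\varphi\rangle.$$
Since $\nabla\psi$ is tangent, $\operatorname{tr}(P\nabla^2\psi)=\Delta_\Gamma\varphi$. Adding the last two equations gives the second identity. ∎

### B. Proof of Lemma 1

**One round.** Uniformly on compact sets, Taylor expansion gives $\Delta_i=-\eta G_i+\eta^2E_i+O(\eta^3)$. With $g_k=\nabla F(w,\xi_{i,k})$,
$$E_i=\sum_{k<K}\nabla^2F(w,\xi_{i,k})\Big[\sum_{l<k}g_l-r\beta g_k-r(1-\beta)\nabla F(w,\zeta_{i,k})\Big].$$
Write a bar for the average over clients. By independence of the samples,
$$\overline{\mathbb EE_i}=\frac{K(K-1)}4\nabla\overline{\|\nabla F_i\|^2}-\frac{Kr\beta}2\nabla\overline{\mathbb E\|g_0\|^2}-Kr(1-\beta)\nabla^2F\;\mathbb E\nabla F(w,\zeta).$$
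The last term is normal to $\Gamma$. Taking traces in Assumption 2 therefore gives, on $\Gamma$,
$$P\,\overline{\mathbb EE_i}=\frac K4\Big[(K-1)\sigma_g^2-2r\beta(\sigma_l^2+\sigma_g^2)\Big]\nabla h. \tag{8}$$

The increment $w^{t+1}-w^t$ is $O(\eta)$. Its conditional mean is $-\eta\eta_gK\nabla F+\eta^2\eta_g\overline{\mathbb EE_i}+O(\eta^3)$. As $\eta\to0$ and $w^t$ approaches $\Gamma$, its second moment is
$$\frac{\eta^2\eta_g^2}S\Big[\Big(K\sigma_l^2+\frac{N-S}{N-1}K^2\sigma_g^2\Big)H+C_Q+o(1)\Big]. \tag{9}$$
The three terms come from the samples, the choice of clients and the compressor.

**Staying near $\Gamma$.** Normalize $F=0$ on $\Gamma$. Take a compact tubular neighborhood containing $\overline{\mathcal O}$ in its interior, on which $F\asymp\|\nabla F\|^2\asymp\operatorname{dist}(\cdot,\Gamma)^2$. Stop the process also on leaving this neighborhood. There $\|\nabla^2(F^3)\|\le CF^2$, and along one step $F\le C(F(w^t)+\eta^2)$. Hence
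$$\mathbb E_t\big[F(w^{t+1})^3\big]-F(w^t)^3\le-c\eta F^3+C\eta^2F^2+C\eta^6\le C'\eta^4.$$
Over $O(\eta^{-2})$ rounds, the supermartingale maximal inequality gives $\Pr(\max_tF(w^t)\ge\epsilon)=O(\eta^2/\epsilon^3)$. Thus $w^t-\Phi(w^t)\to0$ uniformly in probability, and the additional stopping has vanishing probability.

**The limit.** Since $\partial\Phi\,\nabla F=0$, the increments of $\Phi(w^t)$ are $O(\eta)$ with conditional means $O(\eta^2)$. This gives tightness and continuity of the limits. Expand $\psi=\varphi\circ\Phi$ to second order and use (8), (9) and Lemma 2:
$$\mathbb E_t\psi(w^{t+1})-\psi(w^t)=\delta\,\big[\mathcal L\varphi(\Phi(w^t))+o(1)\big],$$
with $\mathcal L$ as in (4). The error is bounded and tends to zero uniformly in probability. Every limit therefore solves the martingale problem [23, Ch. 11].

Finally, $\overline{\mathbb EG_iG_i^\top}=K\sigma^2H$ on $\Gamma$. So (1) gives $C_Q=K\sigma^2(\frac qdhI+q'H)$. By Lemma 2,
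$$\mathcal L\varphi=\frac{2q\sigma^2}d\,h\operatorname{div}_\mu\nabla\varphi-(A+q'\sigma^2)\langle\nabla h,\nabla\varphi\rangle,$$
which is (5). ∎

### C. Proof of Theorem 1

Put $B=2q\sigma^2/d$ and divide the metric of $\Gamma$ by $Bh$. In the new metric, (5) is $\operatorname{div}_\pi\nabla$. Thus (F1) applies and gives reversibility. In the original metric, the energy of $\varphi$ is $B\int h\|\nabla\varphi\|^2d\pi$.

By the spectral theorem, the semigroup converges strongly in $L^2(\pi)$ to the projection onto the functions of zero energy. These functions are constant, because $\Gamma$ is connected. Applying this to $p_1(w,\cdot)$ shows that $p_\tau(w,\cdot)$ converges in $L^2(\pi)$ to a constant.

If $\pi(\Gamma)=\infty$, the constant is zero, and Cauchy–Schwarz gives part 2. If $\pi(\Gamma)<\infty$, the convergence also holds in $L^1$. Without explosion the total mass is one, so the constant is $1/\pi(\Gamma)$.

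For the non-explosion criterion, fix a Lipschitz function $0\le\chi\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. If $\Gamma$ is closed, $\chi(\|w\|/R)$ has compact support in $\Gamma$. Its energy is at most $C\pi\{\|w\|\ge R\}\to0$, so (F2) applies. ∎

### D. Proof of Theorem 2

**Part 1.** The ratio $d\bar\pi_{\Theta'}/d\bar\pi_\Theta$ is proportional to $h^{\gamma-\gamma'}$, which is strictly increasing in $h$. Its covariance with $\mathbf 1\{h>s\}$ under $\bar\pi_\Theta$ is nonnegative, and is positive when $0<\bar\pi_\Theta\{h>s\}<1$. This is the stochastic ordering. With $h_0=\inf h>0$, we also have
$$\bar\pi_\Theta\{h>h_0+2\epsilon\}\le\Big(\frac{h_0+\epsilon}{h_0+2\epsilon}\Big)^{\gamma-\gamma'}\frac1{\bar\pi_{\Theta'}\{h<h_0+\epsilon\}},$$
which tends to zero as $\gamma\to\infty$.

**Part 2.** Let $\mathcal B$ be a small closed ball around the regular zero, on which $J$ has rank $n$. It does not contain the origin, since $J(0)=0$. Let $\mu_z$ be the measure $\det(JJ^\top/n)^{-1/2}d\mathrm{vol}$ on $\{f=z\}$, so that $\mu=\mu_y$.

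By the implicit function theorem, $\mu_z(\mathcal B)\ge c>0$ for small $z$. Homogeneity gives $\mu_y(R\mathcal B)=R^{d-nL}\mu_{y/R^L}(\mathcal B)$, and $h\asymp R^{2(L-1)}$ on $R\mathcal B$. For large $R$, therefore,
$$\pi(R\mathcal B)\ge c'R^{\,d-nL-2(L-1)(1+\gamma)}.$$
Condition (7) says that the exponent is nonnegative. Summing over infinitely many disjoint dilates gives $\pi(\Gamma)=\infty$. ∎

### E. Proof of Theorem 3

Take normal coordinates $x$ on $\Gamma$ at $w^*$, and let $M\succ0$ be the Hessian of $h$ there. Put $z=x/\sqrt\epsilon$. For a test function $\varphi(z)$, the ambient Hessian in (4) is $\epsilon^{-1}P(\nabla_z^2\varphi)P+O(\epsilon^{-1/2})$, locally uniformly in $z$. The coefficients of the rescaled generator thus converge locally uniformly to those of
$$-A\langle Mz,\nabla_z\rangle+\tfrac2K\operatorname{tr}(PC_*P\,\nabla_z^2).$$
This is a stable Ornstein–Uhlenbeck generator, and its martingale problem is well posed. The rescaled processes converge to its solution [23, §11.1], which converges as $\tau\to\infty$ to a centered Gaussian $Z$.

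Applying the generator to $\|z\|^2/2$ in stationarity gives $A\,\mathbb E\,Z^\top MZ=\frac2K\operatorname{tr}(PC_*)$. Since $(h-h(w^*))/\epsilon\to\frac12z^\top Mz$ locally uniformly, the claim follows. ∎

### F. Proof of Theorem 4

On compact sets, $\|e_i^{t+1}\|\le c(\|e_i^t\|+O(\eta))$, so $e_i^t=O(\eta)$. As in [4], define $\hat w^t=w^t+\frac{\eta_g}N\sum_ie_i^t$. Then
$$\hat w^{t+1}=\hat w^t+\frac{\eta_g}N\sum_i\Delta_i.$$
This is an uncompressed round, except that $\Delta_i$ is computed at $w^t=\hat w^t+O(\eta)$. The discrepancy changes the second moment of the increment by $O(\eta^3)$. It changes the conditional mean by
$$-\eta\eta_gK\,\nabla^2F(\hat w^t)(w^t-\hat w^t)+O(\eta^3)=O(\eta^2).$$
The tightness and confinement estimates in the proof of Lemma 1 are unaffected. Since $H\nabla\psi=0$ on $\Gamma$, the extra mean contributes $o(\eta^2)$ to the increment of $\psi$. That proof now gives (4) with $C_Q=0$. ∎

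### G. Proof of Theorem 5

Let $I$ be the support of $\theta^*$, and let $x_j$ be the columns of $X$. Put
$$k_0=|I|,\qquad b=\|\theta^*\|_1,\qquad D=\sqrt p+p/n=o(p).$$
Since $\gamma=p/\Theta$, we have
$$\alpha:=\gamma+1-p+n=\gamma\,(1-\Theta/\Theta_c). \tag{10}$$
The constants $C$ and $c_1$ may depend on $\theta^*$, but not on $n$ or $p$.

**Step 1: the design.** With probability tending to one, both of the following hold.

- **(X1)** For every unit $t\in\mathbb R^n$, at least $8n$ indices $j\notin I$ satisfy $|\langle x_j,t\rangle|\ge1/2$.
- **(X2)** For $i\in I$, we have $|\langle x_i,x_j\rangle|\le n/(10k_0)$ for all $j\ne i$, and $\sum_{j\notin I}\langle x_i,x_j\rangle^2\le2np$.

For (X1) we use the small-ball argument of [26]. By Paley–Zygmund, each event has probability at least $3/16$. The events form a class of VC dimension $O(n)$, so for large $C_0$ all their empirical frequencies exceed $1/8$. Property (X2) follows from Hoeffding's inequality with a union bound, and from Chebyshev's inequality.

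For $z\in\mathbb R^I$, take the dual certificate $\nu=\frac5nX_I\operatorname{sign}(z)$, in the manner of [27]. By (X2),
$$\langle\nu,X_Iz\rangle\ge4\|z\|_1,\qquad \max_{j\notin I}|\langle\nu,x_j\rangle|\le\tfrac12,\qquad \sum_{j\notin I}\langle\nu,x_j\rangle^2\le\frac{50k_0^2p}n. \tag{11}$$
Every $z\in\ker X$ therefore satisfies $4\|z_I\|_1\le\frac12\|z_{I^c}\|_1$. So $\theta^*$ minimizes $\|\theta\|_1$ subject to $X\theta=y$, and $h\ge2\|\theta\|_1\ge2b$. This bound is approached in $\Gamma$ by taking $|u_j|=|v_j|$ on $I$ and $(u_j,v_j)=(\epsilon,0)$ elsewhere.

**Step 2: connectedness.** The Jacobian has rank $n$ exactly when the columns with $(u_j,v_j)\neq0$ span $\mathbb R^n$. Given $w\in\Gamma$, choose a basis $\mathcal B$ among these columns, and freeze a nonzero entry in each of its pairs. The coordinates outside $\mathcal B$ can then follow any path, while the unfrozen entries in $\mathcal B$ solve $X\theta=y$. Use this to reach $u_j=1$ for all $j\notin\mathcal B$.

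By (X1), the columns outside $\mathcal B$ contain a second basis. Freezing its $u$-entries, we move $u_{\mathcal B}$ to $1$ as well. The path stays in $\Gamma$ and ends in the affine set $\{u=\mathbf 1,\ Xv=y\}\subset\Gamma$. Thus Assumption 1 holds.

**Step 3: a mixture representation.** Each $u_j$ is a nonzero analytic function on $\Gamma$, so its zero set is null. Off these sets, $(u,\theta)$ are coordinates in which the constraint is linear. Hence
$$d\mu\propto\prod_j|u_j|^{-1}\,du\,d\theta\quad\text{on }\mathbb R^p\times\{X\theta=y\}.$$
Up to a constant, $\pi$ is the $w$-marginal of
$$\lambda^\gamma e^{-\lambda h/2}\,d\lambda\,d\mu,\qquad\lambda>0. \tag{12}$$
Given $w$, the variable $\lambda h/2$ has the Gamma law of shape $\gamma+1$ and rate $1$.

Substitute $U=\sqrt\lambda\,u$, $V=\sqrt\lambda\,v$ and $z=\lambda(\theta-\theta^*)\in\ker X$, so that $U\odot V=\lambda\theta^*+z$. Then (12) becomes
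$$\lambda^{\alpha-1}\prod_je^{-(U_j^2+V_j^2)/2}\,|U_j|^{-1}\,dU\,dz\,d\lambda. \tag{13}$$

From now on, let $U,V$ be independent standard Gaussian vectors indexed by $I^c$. For $s\in\mathbb R^n$, put $\Sigma=\sum_{j\notin I}U_j^2x_jx_j^\top$ and $m^2=s^\top\Sigma^{-1}s$. For $c\ge0$, define
$$
\begin{aligned}
g_c(s)&=\mathbb E_U\Big[(\det\Sigma)^{-1/2}e^{-m^2/2}\;\mathbb E\big(e^{c\|U\odot V\|}\,\big|\,U,\ X_{I^c}(U\odot V)=s\big)\Big],\\
\Psi_c(\lambda)&=\int_{\mathbb R^I}\prod_{i\in I}\kappa(\lambda\theta_i^*+z_i)\;e^{c\|z\|_1}\,g_c(X_Iz)\,dz.
\end{aligned}
$$
In (13), integrate out $U_I$, and integrate $z_{I^c}$ over the fiber $X_{I^c}z_{I^c}=-X_Iz_I$. For fixed $U_{I^c}$, the latter is a Gaussian integral. Since $g_c$ is even, the marginal of $\lambda$ is proportional to $\lambda^{\alpha-1}\Psi_0(\lambda)$, and
$$\mathbb E\big[e^{c\|z\|}\mid\lambda\big]\le\Psi_c(\lambda)/\Psi_0(\lambda). \tag{14}$$

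**Lemma 3.** *We have $0<g_0(0)<\infty$. For all $\lambda>0$,*
$$c_1n^{-k_0/2}(1+\lambda)^{-k_0}e^{-b\lambda}\le\frac{\Psi_0(\lambda)}{g_0(0)}\le\frac{\Psi_{1/10}(\lambda)}{g_0(0)}\le e^{CD-b\lambda}.$$

*Proof.* **Lower bound.** By Fourier inversion, $g_0(s)$ is a constant multiple of $\int\cos\langle t,s\rangle\,\phi(t)\,dt$, where
$$\phi(t)=\prod_{j\notin I}(1+\langle x_j,t\rangle^2)^{-1/2}\le(1+\|t\|^2/4)^{-4n}. \tag{15}$$
The inequality uses (X1) and shows that $\phi$ is integrable.

If $\|t\|\ge2$, at least $8n$ factors have $|\langle x_j,t\rangle|\ge1$. Doubling $t$ multiplies each of them by at most $(2/5)^{1/2}$ and increases none of the others. Hence
$$\int_{\|t\|>4}\phi\le2^n(2/5)^{4n}\int\phi\le0.06\int\phi.$$
For $\|s\|\le1/8$, this gives $g_0(s)/g_0(0)\ge0.94\cos(1/2)-0.06>1/2$. Restrict the integral defining $\Psi_0$ to $|z_i|\le1/(8k_0\sqrt n)$ and apply (F4).

**Upper bound.** Set $c=1/10$. Given $U$ and the constraint, $V$ is a fixed vector of norm $m$ plus an orthogonal projection of a standard Gaussian $V'$. By Jensen's inequality, removing the projection can only increase the expectation of a convex function. The conditional expectation in $g_c$ is therefore at most
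$$e^{cm\|U\|_\infty}\,\mathbb E_{V'}e^{c\|U\odot V'\|}.$$
Using $cm\|U\|_\infty\le m^2/4+c^2\|U\|_\infty^2$, we obtain
$$g_c(s)\le\mathbb E_U\Big[(\det\Sigma)^{-1/2}\cdot e^{-m^2/4+c^2\|U\|_\infty^2}\,\mathbb E_{V'}e^{c\|U\odot V'\|}\Big].$$
The determinant factor is nonincreasing in each $|U_j|$, and the remaining factor is nondecreasing. By (F3) and then Hölder's inequality,
$$\frac{g_c(s)}{g_0(0)}\le\big(\mathbb Ee^{-m^2/2}\big)^{1/2}\big(\mathbb Ee^{4c^2\|U\|_\infty^2}\big)^{1/4}\big(\mathbb Ee^{4c\|U\odot V'\|}\big)^{1/4}.$$

The second expectation is at most $2p$. For the third, use $\|U\odot V'\|\le(\|U\|_4^2+\|V'\|_4^2)/2$. Gaussian concentration gives $\Pr(\|U\|_4>(3p)^{1/4}+t)\le e^{-t^2/2}$. Since $4c<1/2$, the third expectation is at most $e^{C\sqrt p}$.

For the first, take $s=X_Iz$ and $\nu$ from (11). Since $m^2\ge2\langle\nu,s\rangle-\nu^\top\Sigma\nu$,
$$\mathbb Ee^{-m^2/2}\le e^{-\langle\nu,s\rangle}\prod_{j\notin I}(1-\langle\nu,x_j\rangle^2)^{-1/2}\le e^{-4\|z\|_1+50k_0^2p/n}.$$
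Thus $g_c(X_Iz)\le g_0(0)\,e^{CD-2\|z\|_1}$. By (F4),
$$\Psi_c(\lambda)\le g_0(0)\,e^{CD-b\lambda}\prod_{i\in I}\int C|\lambda\theta_i^*+z_i|^{-1/2}e^{-0.9|z_i|}\,dz_i.$$
The last integrals are bounded uniformly in $\lambda$. ∎

By Lemma 3 and (10), $\pi(\Gamma)<\infty$ if and only if $\alpha>0$, that is, $\Theta<\Theta_c$.

**Step 4: no explosion.** Fix $X$, and allow constants in this step to depend on it. First take $\gamma=p$, for which $\pi$ is finite. Let $\rho_{ij}=\|(u_i,v_i,u_j,v_j)\|$. By (X1), some $\rho_{ij}$ vanishes at each point where the Jacobian is singular. With $\chi$ as in the proof of Theorem 1, the function
$$\chi(\|w\|/R)\prod_{i<j}\big(1-\chi(\rho_{ij}/\epsilon)\big)$$
therefore has compact support in $\Gamma$.

For independent standard Gaussians, $\sum_{l\ne i,j}U_lV_lx_l$ has a bounded density, because deleting two factors from (15) leaves an integrable function. Integrating $e^{-h/2}d\mu$ first over the other coordinates gives
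$$\mu\{\rho_{ij}\le2\epsilon,\ \|w\|\le2R\}\le C_R\epsilon^4.$$
Since $h\ge2b$, the energy of the cutoff is at most $C\pi\{\|w\|\ge R\}+C_R\epsilon^2$. Let $\epsilon\to0$ and then $R\to\infty$. By (F2), there is no explosion.

Now change $\gamma$, keeping $B$ fixed, as $B$ only rescales time. This adds a constant multiple of $\nabla h$ to the drift. The noise amplitude is $\sqrt{2Bh}$ and $\|\nabla h\|^2\le4h$, so the Girsanov integrand is bounded. Non-explosion therefore holds for every $\gamma$.

**Step 5: the phase $\Theta\ge\Theta_c$.** By Theorem 1, it suffices to show that $\{h\le M\}$ and $\{\|\theta\|\le M\}$ have finite $\pi$-measure for every $M$. On the first set $2b\le h\le M$, so $\pi$ is comparable there to the finite measure with $\gamma=p$.

For the second set, use (12). The range $\lambda\ge1$ has finite mass by Lemma 3. The range $\lambda\le1$ has mass proportional to
$$\int_0^1\lambda^\gamma\int_{X\theta=y,\ \|\theta\|\le M}\prod_j\kappa(\lambda\theta_j)\,d\theta\,d\lambda.$$
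Apply (F4) with $\epsilon=1/(2p)$, and then the arithmetic–geometric mean inequality. The product is at most $C_p\lambda^{-1/2}\sum_j|\theta_j|^{-1/2}$. By (X1), each $\theta_j$ is a nonconstant affine function on $\{X\theta=y\}$, so the integral is finite.

**Step 6: the phase $\Theta<\Theta_c$.** Convergence follows from Theorem 1 and Step 4. Suppose $\Theta/\Theta_c$ stays in a compact subset of $(0,1)$, on which the constants may now depend. Then $\alpha\asymp\gamma\asymp p$.

Let $\Lambda$ have the Gamma law of shape $\alpha$ and rate $b$. By Jensen's inequality, $\mathbb E(1+\Lambda)^{-k_0}\ge(1+\alpha/b)^{-k_0}$. The lower bound in Lemma 3 then gives
$$\int_0^\infty\lambda^{\alpha-1}\Psi_0(\lambda)\,d\lambda\ge e^{-CD}g_0(0)\int_0^\infty\lambda^{\alpha-1}e^{-b\lambda}\,d\lambda.$$
Combine this with (14) and the upper bound in Lemma 3. Under the normalized measure (12), every Borel set $E$ satisfies
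$$\mathbb E\big[\mathbf 1\{\lambda\in E\}\,e^{\|z\|/10}\big]\le e^{CD}\Pr(\Lambda\in E). \tag{16}$$

For fixed $\epsilon>0$, we have $\Pr(|b\Lambda/\alpha-1|>\epsilon)\le2e^{-c_\epsilon p}$, while $D=o(p)$. So (16) gives $\lambda=(1+o(1))\alpha/b$ in probability. Taking $E=(0,\infty)$ and using Markov's inequality gives $\|z\|=O(D)$ with probability $1-o(1)$. Finally, the Gamma law in Step 3 gives $\lambda h/2=(1+o(1))\gamma$ in probability. By (10),
$$h=(1+o(1))\frac{2b\gamma}\alpha=\frac{(1+o(1))\,h_*}{1-\Theta/\Theta_c},\qquad \mathcal R=\frac{\|z\|^2}{\lambda^2}=O\Big(\frac{D^2}{p^2}\Big)=O\Big(\frac1p+\frac1{n^2}\Big).$$
This completes the proof of Theorem 5. ∎
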